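# Which Prediction Sets Can Be Learned? A Characterization of Distribution-Free Size Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set should contain the true label with a prescribed probability and should be small. Coverage can always be obtained by calibration, but no distribution-free method can compete in size with all possible sets. It is therefore standard to compete with a restricted family. Finite VC dimension is known to suffice, and the question of exactly which families allow such a guarantee has remained open. We answer it for countably infinite label spaces, with or without covariates, and for every competitive ratio. The answer is a combinatorial quantity, the *budget dimension*, which has the VC, DS and list DS dimensions as special cases. The proof turns a universal code for partially erased label sequences into a set predictor, and it needs no bound on set sizes. It also improves the classical rate. For a family of VC dimension $V$, matching the best size within a factor $1+\eta$ at coverage slack $\varepsilon$ takes $\tilde O(V/(\eta\varepsilon)+1/\varepsilon^2)$ examples, against $O(V/\varepsilon^2)$ from uniform convergence. This rate is optimal up to logarithmic factors.

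## 1 Introduction

When a single prediction is too unreliable to act on, a model can return a set of plausible labels. Conformal prediction [1] and related calibration methods make such sets cover the true label with any desired probability, whatever the data distribution. They give no assurance that the sets are small. The smallest valid sets are level sets of the conditional distribution [2], and these cannot be matched without assumptions [6].

The usual remedy is to fix a family of set predictors and compete with its smallest valid member. Existing guarantees of this kind rely on uniform convergence, typically through the VC dimension [3–7]. Gao, Shan, Srinivas and Vijayaraghavan [8] point out that finite VC dimension does not appear to be necessary for approximate size optimality. To our knowledge, no necessary and sufficient condition was known. The theory of list learning [11, 12] does not provide one, because it fixes the list size in advance. Here the size varies with the input, depends on an unknown comparator, and is controlled only on average.

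In this work, we give such a condition. A family can be matched within a factor $\Gamma$ if and only if its budget dimension at ratio $\Gamma$ is finite at every positive margin. Sufficiency follows from a *coding bound* and necessity from a *packing bound*, both nearly linear in the dimension. The coding argument also gives the optimal tradeoff between size, coverage and sample size for VC families.

Section 2 sets up the problem, and Section 3 states the characterization. Section 4 treats VC families. We discuss related work in Section 5, give examples in Section 6, and conclude in Section 7. Complete proofs are in the appendices.

## 2 Background

The input space $\mathcal X$ is countable and the label space $\mathcal Y$ is countably infinite. Taking $\mathcal X$ to be one point gives the problem without covariates. Logarithms are natural. The notation $\tilde O$ hides powers of logarithms of the displayed quantities and of $1/\delta$. It never hides a dependence on set sizes or on $\Gamma$.

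### 2.1 Size-Optimal Prediction Sets

A randomized set predictor is a function $c:\mathcal X\times\mathcal Y\to[0,1]$, where $c(x,y)$ is the probability of including $y$ at $x$. Write $|c(x)|=\sum_y c(x,y)$. For $(X,Y)\sim P$, define

$$\mathrm{err}(c)=\mathbb E[1-c(X,Y)],\qquad \mathrm{size}(c)=\mathbb E|c(X)|.$$

Let $\mathcal H$ be a nonempty family of maps from $\mathcal X$ to finite subsets of $\mathcal Y$, identified with their indicators. Put

$$\mathrm{OPT}(\alpha)=\inf\{\mathrm{size}(h):h\in\mathcal H,\ \mathrm{err}(h)\le\alpha\},\qquad \inf\emptyset=\infty.$$

The following criterion is that of [7], with covariates added and the ratio taken between sizes.

**Definition 2.1.** Let $n(\Gamma,\varepsilon,\delta)$ be the least $n$ for which some learner has the following guarantee. For every $P$ and $\alpha\in(0,1]$, given $\alpha$ and $n$ i.i.d. examples, it returns with probability at least $1-\delta$ a predictor $c$ such that

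$$\mathrm{err}(c)\le\alpha,\qquad \mathrm{size}(c)\le\Gamma\cdot\mathrm{OPT}(\alpha-\varepsilon).$$

For $\Gamma\ge1$, the family $\mathcal H$ is *$\Gamma$-learnable* if this number is finite for all $\varepsilon,\delta\in(0,1)$.

The learner need not return a member of $\mathcal H$, and nothing is assumed about $P$.

### 2.2 Lists and Cubes

Let $F$ be a set of words of equal length. A *line* of $F$ in direction $i$ is a maximal nonempty set of words that agree outside coordinate $i$. We identify a line with its symbols in that coordinate. An *$\ell$-cube* is a finite nonempty set of words in which every line has more than $\ell$ symbols. It need not be a product set.

For single-label predictors, the $\ell$-DS dimension is the largest number of inputs on which the family contains an $\ell$-cube. Its finiteness characterizes learning with lists of fixed size $\ell$ [9–11].

## 3 A Dimension for Prediction Sets

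A comparator imposes two kinds of requirement on a learner. It covers labels that the learner may have to cover, and it has sizes that the learner may have to match. We record both in one alphabet.

Fix $\Gamma\ge1$ and a *cap* $K>0$. A symbol is either a *label* $y\in\mathcal Y$ or a *budget* $t\in[0,K]$. We say that $h$ *agrees* at $x$

- with the label $y$ if $y\in h(x)$ and $\Gamma|h(x)|\le K$;
- with the budget $t$ if $\Gamma|h(x)|\le t$.

A word $f$ is *realizable* on $x_1,\dots,x_d$ if a single $h\in\mathcal H$ agrees with $f_i$ at $x_i$ for all $i$. Inputs may repeat.

**Definition 3.1 (Budget Dimension).** For $\gamma\in[0,1]$, the inputs $x_1,\dots,x_d$ are *$(\Gamma,\gamma)$-shattered* if, for some cap $K$, there is a finite nonempty set of realizable words in which

> every line contains a budget $t$ and more than $t+\gamma K$ labels.

The budget dimension $\dim_\Gamma(\gamma)$ is the supremum of such $d$, or zero if there is none.

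On such a line, even after all other coordinates are known, no set can both cover the possible labels and respect the possible budgets. Our main theorem says that this is the only obstruction.

**Theorem 3.2 (Characterization).** *A family $\mathcal H$ is $\Gamma$-learnable if and only if $\dim_\Gamma(\gamma)<\infty$ for every $\gamma\in(0,1]$.*

The theorem follows from the next two propositions.

### 3.1 The Coding Bound

**Proposition 3.3 (Coding Bound).** *For $\eta,\varepsilon,\delta\in(0,1)$,*

$$n((1+\eta)\Gamma,\varepsilon,\delta)=\tilde O\!\left(\frac{\dim_\Gamma(\eta\varepsilon/160)+1}{\eta\varepsilon}+\frac1{\varepsilon^2}\right),$$

$$n(\Gamma,\varepsilon,\delta)=\tilde O\!\left(\frac{\dim_\Gamma(\varepsilon^2/640)+1}{\varepsilon^2}\right).$$

The proof views $h$ as a source that emits either an erasure or a label from $h(x)$, giving the same weight to all labels in that set. Larger sets then have longer code lengths. The budget dimension bounds the redundancy of a universal code for these sources.

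We then read prediction sets off this code. At each step it supplies a function $g:\mathcal Y\to[0,1]$, and a potential is multiplied by

$$\frac{1+\theta g(y)}{1+\sum_{y'}g(y')/K},$$

where $y$ is the true label and $\theta$ is of order $\eta$. The numerator measures coverage and the denominator measures size. We include each label with probability $\log(1+\theta g)/\log(1+\theta)$. This makes the coverage accounting exact, so the curvature of the logarithm costs only a factor $1+O(\theta)$ in size. Details are in Appendices C.1–C.4.

### 3.2 The Packing Bound

**Proposition 3.4 (Packing Bound).** *For $\gamma\in(0,1]$, if $n=n(\Gamma,\gamma^2/768,1/2)$ is finite, then*

$$\dim_\Gamma(\gamma)=\tilde O\big((n+1)/\gamma^5\big).$$

A learner controls only average size, but it does so under every distribution. By reweighting the inputs, we extract a short description of a predictor that nearly meets every label and budget of a given word. A shattered set has too many incompatible words for such descriptions to exist. See Appendix C.5.

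## 4 Faster Rates for VC Families

The VC dimension of $\mathcal H$ means that of the sets $\{(x,y):y\in h(x)\}$. Without covariates, uniform convergence gives a sample size of order $V/\varepsilon^2$ [4, 6, 7]. A small allowance in size removes the dimension from the $1/\varepsilon^2$ term, even with covariates and unbounded sets.

**Theorem 4.1.** *If $\mathcal H$ has VC dimension at most $V\ge1$, then for $\eta,\varepsilon,\delta\in(0,1)$,*

$$n(1+\eta,\varepsilon,\delta)=\tilde O\!\left(\frac V{\eta\varepsilon}+\frac1{\varepsilon^2}\right).$$

*Conversely, for each $V\ge1$ there is a family of VC dimension $V$, without covariates, such that whenever $4\varepsilon\le\eta\le1/16$,*

$$n(1+\eta,\varepsilon,1/10)=\Omega\!\left(\frac V{\eta\varepsilon}+\frac1{\varepsilon^2}\right).$$

Slow rates come from having to choose among nearly tied labels. With a little extra size, the learner can include more of them and need not resolve the ties. The proof is in Appendix D.

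## 5 Related Work

Minimum volume sets were studied through empirical processes by Polonik [3] and by Scott and Nowak [4]. Bai et al. [5] give uniform convergence guarantees for conformal prediction with general function classes. Gao et al. [6–8] study restricted volume optimality and efficient algorithms for unions of intervals, balls and ellipsoids. These works give sufficient conditions. The objective $\mathrm{err}+\lambda\,\mathrm{size}$ used in our proofs is Hartigan's excess mass functional [20].

Cubes were introduced by Daniely and Shalev-Shwartz [9]. They were shown to characterize multiclass learning in [10] and fixed-size list learning in [11, 12]. Our reduction to finite menus follows [10, 11]. We use the counting lemma of Hanneke, Meng, Moran and Shaeiri [13] and the density bound of Pabbaraju [14], and we include their proofs. Recent agnostic rates for fixed-size lists appear in [14, 15]. Moran et al. [16] showed that longer lists can reduce online regret.

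Our potential is built from a Shtarkov sum [17]. Coding uniformly on a prediction set is the device behind Fano's inequality for lists, which Correia et al. [18] use to bound conditional entropy by conformal set size. Lemma C.3 goes from codes back to sets, using a threshold mixture of the kind studied by Schervish [19]. The two-martingale argument in Lemma C.4 comes from [21, 22]. Extracting compression from a learner by boosting follows [23].

## 6 Examples

**Single labels.** Suppose $|h(x)|=1$ always. Every realizable budget is at least $\Gamma$, so the label-only words of a shattered set form a $\lfloor\Gamma\rfloor$-cube. Conversely, given such a cube, allow any labels to be replaced by the budget $K=\Gamma$. For small $\gamma$, the budget dimension is therefore the $\lfloor\Gamma\rfloor$-DS dimension. In particular, the learnable multiclass families of infinite graph dimension in [9] are $1$-learnable despite having infinite VC dimension.

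**Abstention.** Suppose $h(x)\in\{\emptyset,\{1\}\}$. A line has at most one label, so the budget witnessing shattering must force $h(x)=\emptyset$. Shattered sets with the single budget $0$ and cap $K=\Gamma$ are exactly VC-shattered sets when $\gamma<1/\Gamma$. Together with Theorem 4.1, this shows that finite VC dimension characterizes these families at every ratio.

**Variable size.** Let $\mathcal X$ be infinite, and let $\mathcal H$ contain all maps with values $\{1\}$ or $\{1,2\}$. Fixed lists of size two learn this family without data. Nevertheless, its best competitive ratio is exactly $2$. For $\Gamma<2$, all words over the labels $1,2$ and the budget $\Gamma$ are realizable with $K=2\Gamma$, so the dimension is infinite at small margins. For $\Gamma\ge2$, no line can have enough labels.

**Bounded sets.** If $|h(x)|\le k$ always and $\Gamma=1$, we may take $K=k$ and round budgets down to integers in $[0,k]$. Hence $\dim_1(0)=\dim_1(1/(2k))$, and this one integer characterizes exact size optimality.

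## 7 Conclusion

The budget dimension determines which families of prediction sets can be matched in size without distributional assumptions, and at which ratios. The coding argument behind this result also gives optimal rates for VC families. Natural next steps are continuous label spaces and efficient implementations for particular families.

## A Limitations

Size here is cardinality. The results apply to a Euclidean label space quantized into equal cells, with no dependence on the resolution except through the dimension of the quantized family. We do not prove a characterization for Lebesgue measure itself.

The converse uses an infinite label space. For finite $\mathcal Y$, the upper bounds still hold, by adding unused labels.

Our learners return randomized sets and are not computationally efficient. Propositions 3.3 and 3.4 differ polynomially in the accuracy and the margin. We claim optimal rates only in Theorem 4.1.

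## B Background on List Learning

We use a *substitution principle*. Assign each symbol a finite nonempty set of substitutes, and form all words obtained from $F$ by substituting in every coordinate. Each line of the resulting set then contains all substitutes of the symbols of some line of $F$. To see this, fix a word's preimage and its substitutions in the other coordinates.

Part (i) below is from [13], and part (ii) is from [14].

**Lemma B.1.** *Let $F$ consist of words of length $m$, and let $\ell\ge1$ be an integer. Suppose no projection of $F$ onto $D+1$ coordinates contains an $\ell$-cube.*

*(i) If each coordinate uses at most $q\ge\ell$ symbols, then $|F|\le\ell^m(1+m(q-\ell)/\ell)^D$.*

*(ii) Each word can be charged in at most $D$ directions so that every line has at most $\ell$ words not charged in its direction. Here $F$ may be infinite.*

*Proof.* First let $F$ be finite, with at most $q\ge\ell$ symbols per coordinate, and identify symbols with distinct reals. Monomials with all exponents below $q$ span $\mathbb R^F$. Call an exponent *heavy* if it is at least $\ell$.

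Consider a projection onto $D+1$ coordinates. Monomials having some non-heavy exponent span all functions on it. Otherwise, a nonzero function $\phi$ would be orthogonal to all of them. By interpolation in the other coordinates, the moments of $\phi$ of orders below $\ell$ would vanish on every line. By the Vandermonde determinant, the support of $\phi$ would be an $\ell$-cube.

Thus any monomial with more than $D$ heavy exponents can be rewritten on $F$ using monomials with fewer. Consequently, $\mathbb R^F$ has a basis of monomials with at most $D$ heavy exponents. This gives

$$|F|\le\sum_{j\le D}\binom mj(q-\ell)^j\ell^{m-j},$$

which implies (i).

The basis monomials that are non-heavy in coordinate $i$ are polynomials of degree below $\ell$ on each line in that direction. Such functions form a space of dimension $\sum_e\min(|e|,\ell)$, summed over those lines. Counting heavy exponents and summing over all directions gives

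$$\sum_e(|e|-\ell)_+\le D|F|.$$

The same inequality holds for every subset of $F$.

Form a network with capacity $(|e|-\ell)_+$ from the source to each line $e$, capacity $1$ from a line to each of its words, and capacity $D$ from each word to the sink. A cut with the words $F'$ on its source side has capacity at least

$$D|F'|+\sum_e\min\{(|e|-\ell)_+,|e\setminus F'|\}\ge\sum_e(|e|-\ell)_+,$$

by the preceding inequality for $F'$. An integral maximum flow gives (ii).

For infinite $F$, each word has finitely many possible sets of charges, and every violation involves only $\ell+1$ words. Compactness completes the proof. ∎

## C Proofs of Main Theoretical Results

### C.1 Bounding the Redundancy

Fix $\Gamma$ and $K$, and put $s_h(x)=\min\{\Gamma|h(x)|,K\}$. On inputs $x_1,\dots,x_m$, a *partial word* has entries in $\mathcal Y\cup\{\bot\}$. Let $|f|$ be its number of labels, and define

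$$w(f)=\max_h\exp\Big(-\frac1K\sum_{i=1}^m s_h(x_i)\Big).$$

The maximum is over those $h$ that agree with every label of $f$, and $w(f)=0$ if there is none. It is attained, because $s_h$ takes finitely many values. Fix a maximizer $h_f$ when one exists. Erasing a label cannot decrease $w$.

For finite label sets $A_1,\dots,A_m$, let

$$Z=\sum_{f\in\prod_i(A_i\cup\{\bot\})}K^{-|f|}w(f).$$

**Definition C.1.** For $\gamma\in(0,1]$ and an integer $D\ge1$, the family is *$(\Gamma,\gamma,D)$-codable* if the following hold for every $K\ge1$.

(a) The realizable label-only words on any $D+1$ inputs contain no $\lceil16K\rceil$-cube.

(b) For all inputs $x_1,\dots,x_m$, all integers $M\ge K$, and all sets with $|A_i|\le M$,

$$\log Z\le m\gamma+D\log\frac{2mM}{\gamma K}.$$

**Lemma C.2.** *If $\dim_\Gamma(\gamma)\le D$, then $\mathcal H$ is $(\Gamma,\gamma,D)$-codable.*

*Proof.* If (a) fails, substitute either $y$ or the budget $K$ for each label $y$. Every resulting line contains the budget $K$ and more than $16K$ labels. This shatters $D+1$ inputs, a contradiction.

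For (b), repeat each input $N$ times, where $N\ge3$, and put $L=\lfloor NK\rfloor\ge2K$. Introduce new symbols $1,\dots,L$, called *pads*. Say that $h$ agrees with pad $u$ at $x$ if $u>s_h(x)+\gamma K$. Let $F$ be the set of realizable words on the repeated inputs, using pads and the labels $A_i$ at copies of $x_i$.

We claim that no projection of $F$ onto $D+1$ coordinates contains an $L$-cube. Suppose one does. If the smallest pad on a line is $u$, that line has at most $L-u+1$ pads and hence at least $u$ labels. A line without pads has more than $L$ labels.

Call a pad *large* if $u>K+\gamma K$, and discard all words containing large pads. Some word remains, since every line contains a label and large pads can be replaced one at a time. The remaining lines keep all their labels and small pads.

Substitute either $y$ or the budget $K$ for each label $y$. For each small pad $u$, substitute the largest nonnegative multiple $t(u)$ of $\Gamma$ strictly below $u-\gamma K$. This preserves realizability, because agreement with $u$ implies $s_h(x)<K$ and hence $\Gamma|h(x)|\le t(u)$.

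A line that had a small pad has more than $t(u)+\gamma K$ labels, where $u$ is its smallest pad. Every other line has more than $K+\gamma K$ labels and now contains the budget $K$. Thus $D+1$ inputs are shattered, which proves the claim.

Lemma B.1(i) now gives $L^{-mN}|F|\le(1+mNM/L)^D$.

For a lower bound, take a partial word $f$ with $w(f)>0$. Place each of its labels at one of the $N$ copies of its input, and fill all other positions with pads that agree with $h_f$. All these words are distinct, so

$$L^{-mN}|F|\ge\sum_{f:w(f)>0}\Big(\frac NL\Big)^{|f|}\prod_{i=1}^m\Big(1-\frac{s_{h_f}(x_i)+\gamma K}{L}\Big)^N.$$

Letting $N\to\infty$ gives $e^{-m\gamma}Z\le(1+mM/K)^D$, which implies (b). ∎

### C.2 From Codes to Sets

Fix $\theta\in(0,1/10]$ and a price $\lambda\in(0,1]$. Set

$$\vartheta=\log(1+\theta)\ge\frac\theta{1+\theta},\qquad K=\frac1{\theta(1+\theta)\lambda}\ge1.$$

The loss of $c$ on $(x,y)$ is $1-c(x,y)+\lambda|c(x)|$. A *menu* is a map $A$ from inputs to finite label sets. Define

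$$b_{h,A}(x,y)=\mathbf 1\{h\text{ does not agree with }y\text{ at }x,\text{ or }y\notin A(x)\}+\frac{s_h(x)}{K\vartheta}.$$

**Lemma C.3.** *Let $\mathcal H$ be $(\Gamma,\gamma,D)$-codable, and let $\mathcal A$ be a finite nonempty collection of menus of size at most an integer $M\ge K$. Given $x_1,\dots,x_m$, and seeing the labels one at a time, an algorithm can predict $c_i:\mathcal Y\to[0,1]$ with $\lambda|c_i|\le1$ so that, for all label sequences, all $h\in\mathcal H$ and all $A\in\mathcal A$,*

$$\sum_i\big(1-c_i(y_i)+\lambda|c_i|\big)\le\sum_i b_{h,A}(x_i,y_i)+R_m,$$

*where*

$$R_m=\frac1\vartheta\Big(\log|\mathcal A|+m\gamma+D\log\frac{2mM}{\gamma K}\Big).$$

*Proof.* All sums below range over partial words whose labels lie in a single menu of $\mathcal A$. This set of words is finite and closed under erasure. After $t$ labels, let

$$Z_t=\sum_f w(f)\prod_{i\le t:\,f_i\ne\bot}\theta\,\mathbf 1\{f_i=y_i\}\prod_{i>t:\,f_i\ne\bot}\frac1K.$$

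Condition (b), summed over menus, gives $\log Z_0\le\vartheta R_m$.

Let $W_t(a)$ be the part of this sum with $f_t=a$, with the product factor for coordinate $t$ omitted. It is known before $y_t$ is revealed. Monotonicity of $w$ gives $W_t(y)\le W_t(\bot)$, and the fully erased word gives $W_t(\bot)>0$. Put $g_t(y)=W_t(y)/W_t(\bot)\in[0,1]$. Then

$$\frac{Z_t}{Z_{t-1}}=\frac{1+\theta g_t(y_t)}{1+|g_t|/K}.$$

If $|g_t|>\theta K$, predict $c_t=0$; the ratio above is then below one. Otherwise predict $c_t(y)=\log(1+\theta g_t(y))/\vartheta$. In that case,

$$\lambda|c_t|\le\frac{\lambda\theta|g_t|}{\vartheta}=\frac{|g_t|/K}{(1+\theta)\vartheta}\le\frac{\log(1+|g_t|/K)}{\vartheta}\le1.$$

In both cases,

$$c_t(y_t)-\lambda|c_t|\ge\frac1\vartheta\log\frac{Z_t}{Z_{t-1}}.\tag{1}$$

Let $I$ be the set of indices at which $h$ agrees with $y_i$ and $y_i\in A(x_i)$. Summing over the partial words that keep the true labels on a subset of $I$ gives

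$$Z_m\ge(1+\theta)^{|I|}\exp\Big(-\frac1K\sum_i s_h(x_i)\Big).$$

Sum (1) over $t$ and insert the bounds on $Z_0$ and $Z_m$. ∎

### C.3 From Sequences to Distributions

We use Feige's inequality [24]: if $S$ is a sum of independent nonnegative variables, each with mean at most one, then $\Pr(S<\mathbb ES+1)\ge1/13$.

**Lemma C.4.** *Let $\rho\in(0,1]$, and let $\mathcal H$ be $(\Gamma,\theta\rho/4,D)$-codable. For each $\lambda\in(0,1]$, there is a procedure that uses $\tilde O(D/(\theta\rho)+1/\rho^2)$ examples, independently of $\lambda$, and returns $c$ with $\lambda|c(x)|\le1$ everywhere. For each $P$ and each fixed $h\in\mathcal H$, with probability at least $1/20$,*

$$\mathrm{err}(c)+\lambda\,\mathrm{size}(c)\le\mathrm{err}(h)+(1+\theta)(1+2\theta)\Gamma\lambda\,\mathrm{size}(h)+\rho.\tag{2}$$

*Proof.* We use $n$ examples to build menus and $2n$ further examples to predict. Call $(x,y)$ *agreeing* if $h$ agrees with $y$ at $x$.

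**Menus.** Put $\ell=\lceil16K\rceil$. For each sequence of $2D+1$ inputs, fix the charges given by Lemma B.1(ii) on its realizable label-only words. Condition (a) permits this.

A position $i$ and $2D$ examples define a *basic list* as follows. Insert the test input at position $i$, and return the uncharged labels on the line determined by the examples. Return the empty set if there is no such line. The list has at most $\ell$ labels.

Let $Q$ be any distribution on agreeing examples. A word drawn from $Q^{2D+1}$ is charged in at most $D$ directions. By averaging, some basic list built from the support of $Q$ covers at least half of $Q$.

Let $T=\lfloor\log_2n\rfloor+1$, and let $\mathcal A$ consist of all unions of $T$ basic lists built from the first sample. These menus have size at most $M=T\ell\le17TK$. They have at most $N_0=((2D+1)n^{2D})^T$ descriptions by sample indices. Repeated halving shows that one of them covers every agreeing example in the sample.

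For a fixed description, at least $n-2DT$ examples are independent of its menu. Take $n\ge4DT$. A union bound shows that, with probability at least $0.99$, some $A\in\mathcal A$ misses agreeing examples of total probability at most $\beta=2\log(100N_0)/n$.

Fix this menu and write $b=b_{h,A}$. Since $\Pr(\Gamma|h(X)|>K)\le\Gamma\,\mathrm{size}(h)/K$,

$$\begin{aligned}\mathbb Eb&\le\mathrm{err}(h)+\beta+\Big(1+\frac1\vartheta\Big)\frac{\Gamma\,\mathrm{size}(h)}K\\&\le\mathrm{err}(h)+\beta+(1+\theta)(1+2\theta)\Gamma\lambda\,\mathrm{size}(h).\end{aligned}\tag{3}$$

**Prediction.** Let $z_1,\dots,z_{2n}$ be the fresh examples. To define $c^{(t)}(x,\cdot)$, put $x$ and the inputs of $z_1,\dots,z_{t-1}$ in a uniformly random order. Run the algorithm of Lemma C.3 until it predicts at $x$, and average that prediction over orders. Return

$$c=\frac1n\sum_{t=n+1}^{2n}c^{(t)}.$$

Let $\xi_t\in[0,2]$ be the loss of $c^{(t)}$ on $z_t$. Let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and the sequence $z_{t+1},\dots,z_{2n}$. Averaging Lemma C.3 over orders gives

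$$\mathbb E[\xi_t\mid\mathcal G_t]\le\frac1t\Big(\sum_{i\le t}b(z_i)+R_t\Big).$$

The $\mathcal G_t$ decrease, and $\xi_t$ is $\mathcal G_{t-1}$-measurable. Also, given $z_1,\dots,z_{t-1}$, the mean of $\xi_t$ is the expected loss of $c^{(t)}$. Apply Azuma's inequality once backward and once forward. With probability at least $0.98$,

$$\mathrm{err}(c)+\lambda\,\mathrm{size}(c)\le\frac1n\sum_{i=1}^{2n}a_ib(z_i)+\max_{n<t\le2n}\frac{R_t}t+O(n^{-1/2}),$$

where $a_i=\sum_{t=\max(i,n+1)}^{2n}1/t\le1$ and $\sum_i a_i=n$.

Since $0\le b\le1+1/\vartheta$, Feige's inequality gives

$$\sum_i a_ib(z_i)\le n\,\mathbb Eb+1+1/\vartheta$$

with probability at least $1/13$. All the required events therefore hold with probability at least $0.99(1/13-0.02)>1/20$.

With $\gamma=\theta\rho/4$, the additive terms in these bounds and in (3) total at most

$$\frac\gamma\vartheta+O\!\left(\frac{D\log^2(n/\gamma)}{\theta n}+\frac1{\sqrt n}\right).$$

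The first term is at most $\rho/2$. The stated sample size makes the second at most $\rho/2$. ∎

### C.4 Calibration

**Lemma C.5.** *If $\mathcal H$ is $(\Gamma,\eta\varepsilon/160,D)$-codable, then*

$$n((1+\eta)\Gamma,\varepsilon,\delta)=\tilde O\big(D/(\eta\varepsilon)+1/\varepsilon^2\big).$$

*Proof.* Put $\theta=\eta/10$, $\rho=\varepsilon/4$, and $\lambda_j=(1+\theta)^{-j}$ for $j\ge0$. The learner has three steps.

**Step 1: candidates.** Take $r=\lceil C\log(1/(\theta\rho\delta))\rceil$ independent blocks of examples, for a large absolute constant $C$. Run Lemma C.4 at every price $\lambda_j$ on every block $k$, obtaining $c_{j,k}$. The blocks are shared across prices.

**Step 2: scale.** Let $u_j$ be the pointwise maximum of all $c_{i,k}$ with $i\le j$. Then $|u_j(x)|\le B/\lambda_j$, where $B=2r/\theta$.

If $U$ is independent and uniform on $[0,1]$, the events $\{u_j(X,Y)<U\}$ are nested and have probabilities $\mathrm{err}(u_j)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\rho^{-2}\log(2/\delta))$ fresh examples estimate all of them within $\rho$, with probability at least $1-\delta/3$.

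Let $j_*$ be the first index whose estimate is at most $\alpha-\rho$, and write $\lambda_*=\lambda_{j_*}$. If there is none, return $c\equiv1$.

**Step 3: mixture.** Keep the candidates with $\rho\lambda_*/B\le\lambda_j\le2\lambda_*/\rho$. There are $O(r\theta^{-1}\log(B/\rho))$ of them. By Hoeffding's inequality, $\tilde O(\rho^{-2})$ fresh examples give each a pair $(e^+,s^+)$ such that, simultaneously with probability at least $1-\delta/3$,

$$\mathrm{err}\le e^+\le\mathrm{err}+\rho,\qquad \mathrm{size}\le s^+\le\mathrm{size}+\rho/\lambda_j.$$

Add the empty predictor with the pair $(1,0)$, and $u_{j_*}$ with the pair $(\alpha,B/\lambda_*)$. Return a mixture that minimizes the average $s^+$ subject to the average $e^+$ being at most $\alpha$.

**Analysis.** On the two estimation events, the output has error at most $\alpha$. This suffices if $\mathrm{OPT}(\alpha-\varepsilon)=\infty$.

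Otherwise, note that every feasible comparator has $\mathrm{size}(h)\ge1-\mathrm{err}(h)\ge\varepsilon$. We can therefore fix $h$ with $\mathrm{err}(h)\le\alpha-\varepsilon$ and $\mathrm{size}(h)\le(1+\theta)\mathrm{OPT}(\alpha-\varepsilon)$. Put

$$v=(1+\theta)^2(1+2\theta)\Gamma\,\mathrm{size}(h).$$

Then $\varepsilon\le v\le(1+\eta)\Gamma\,\mathrm{OPT}(\alpha-\varepsilon)$. We show that the output has size at most $v$.

Round each $\lambda\in[\rho/v,\min(1,1/v)]$ up to the nearest $\lambda_j$. Only $O(\theta^{-1}\log(1/\rho))$ indices arise. With probability at least $1-\delta/3$, each has a block on which (2) holds, and hence a candidate with

$$\mathrm{err}(c_{j,k})+\lambda_j\,\mathrm{size}(c_{j,k})\le\mathrm{err}(h)+\lambda v+\rho.\tag{4}$$

At $\lambda=\rho/v$, this candidate has error at most $\alpha-2\rho$. Thus $j_*$ exists and $\lambda_*\ge\rho/v$.

If $v\ge B/\lambda_*$, the predictor $u_{j_*}$ already certifies size at most $v$. Otherwise, all the candidates in (4) are kept in Step 3. We claim that for every $\lambda>0$, some available pair satisfies

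$$e^++\lambda s^+\le\alpha+\lambda v.\tag{5}$$

- If $\lambda\ge\min(1,1/v)$, use the empty predictor and the inequality $1\le\alpha+v$.
- If $\rho/v\le\lambda\le\min(1,1/v)$, then (4) bounds the left side by $\mathrm{err}(h)+\lambda v+3\rho$.
- If $\lambda<\rho/v$, the candidate for $\rho/v$ bounds the left side by $\mathrm{err}(h)+4\rho\le\alpha$.

If no mixture had $e^+\le\alpha$ and $s^+\le v$, a linear functional with nonnegative coefficients would strictly separate $(\alpha,v)$ from the available pairs. There are finitely many pairs, so its coefficients could be made positive. This contradicts (5). ∎

*Proof of Proposition 3.3.* Lemmas C.2 and C.5 give the first bound.

For the second, return $c\equiv1$ if $\alpha<\varepsilon$. Otherwise run the first learner with $\eta=\varepsilon/2$, level $\alpha-\varepsilon/2$ and slack $\varepsilon/2$. Divide its output by $1+\eta$. This removes the extra size factor and adds at most $\varepsilon/2$ to the error. ∎

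### C.5 Packing Bound

*Proof of Proposition 3.4.* Suppose $F$ witnesses the shattering of $x_1,\dots,x_d$ with cap $K$, where $d\ge3$. Round every budget up to a multiple of $K/\lceil2/\gamma\rceil$. The words remain realizable and use at most $4/\gamma$ budgets. By substitution, every line contains a budget $t$ and more than $t+\gamma K/2$ labels.

At $x_i$, say that $c$ *fits*

- a label $y$ if $c(x_i,y)\ge1-\gamma/8$ and $|c(x_i)|\le2K$;
- a budget $t$ if $|c(x_i)|\le t+\gamma K/8$.

**A fixed predictor fits few words.** Give each label weight $1$ and each budget weight $\gamma K$. Let $\pi$ be the distribution on $F$ proportional to the product of these weights.

Fix $c$ and a line with witnessing budget $t$. At most $3K$ labels fit, so the fitted symbols have total weight at most $7K$. If $t$ does not fit, it contributes unfitted weight $\gamma K$. If it fits, the number of fitted labels is at most

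$$\frac{t+\gamma K/8}{1-\gamma/8}\le t+\frac{2\gamma K}7.$$

In either case, the unfitted weight is at least $\gamma K/5$. Hence, conditionally on all other coordinates, $f_i$ fails to fit with probability at least $\tau=\gamma/36$.

Conditioning on one coordinate at a time, we conclude that if $c$ depends only on a fixed set of at most $k$ coordinates of $f$, then

$$\pi(c\text{ fits every coordinate of }f)\le e^{-\tau(d-k)}.\tag{6}$$

**A learner fits every word.** Set

$$\lambda=\frac\gamma{16K},\qquad \rho=\frac{\gamma^2}{128},\qquad \varepsilon=\frac\rho6.$$

Fix $f\in F$ and a comparator $h$ realizing it. Define

$$\phi_i(c)=\begin{cases}\lambda|c(x_i)|-\lambda f_i,&f_i\text{ a budget},\\1-c(x_i,f_i)+\lambda|c(x_i)|-\lambda K,&f_i\text{ a label}.\end{cases}$$

If $\phi_i(c)\le\rho$, then $c$ fits $f_i$.

Fix a finite set $J\subset\mathcal Y$ with $|J|\ge1/(\lambda\varepsilon)$, independent of $f$. For a probability vector $a$ on the coordinates, define a distribution as follows. Draw $i\sim a$ and put $X=x_i$. Put $Y=f_i$ if $f_i$ is a label, and otherwise draw $Y$ uniformly from $J$.

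Let $p$ be the mass of the budget coordinates. Then $\mathrm{err}(h)\le p$ and

$$\Gamma\,\mathrm{size}(h)\le v_a:=\sum_{i:\,f_i\text{ budget}}a_if_i+(1-p)K.$$

Let $\alpha$ be the least multiple of $\varepsilon$ that is at least $p+\varepsilon$, capped at one. Run the learner at this level, or use $c=0$ if $\alpha=1$. With probability at least $1/2$, we get $\mathrm{err}(c)\le p+2\varepsilon$ and $\mathrm{size}(c)\le v_a$.

Set $c(x,\cdot)=0$ wherever $\lambda|c(x)|>1$. This does not increase $\mathrm{err}+\lambda\,\mathrm{size}$. The resulting predictor has $\phi_i\in[-1,2]$ and covers a uniform label from $J$ with probability at most $\varepsilon$. On the success event, therefore,

$$\sum_i a_i\phi_i(c)\le3\varepsilon.$$

Repeat this for $T=\lceil18\rho^{-2}\log d\rceil$ rounds, choosing $a$ by exponential weights with payoffs $\phi_i$. For payoffs in an interval of length three, the average regret is at most $3\sqrt{\log d/(2T)}\le\rho/2$ [25, Theorem 2.2].

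All rounds succeed with probability at least $2^{-T}$. Since each $\phi_i$ is affine, the average of the $T$ predictors then has $\phi_i\le\rho$ for every $i$, and so fits all of $f$.

**Counting descriptions.** Draw in advance the learner's coins and the $nT$ uniform labels from $J$, independently of $f$. Given these, the averaged predictor is determined by $nT$ indices, the symbols of $f$ at those indices, and $T$ levels. Each level has at most $2/\varepsilon$ possible values.

Average over $f\sim\pi$ and apply (6), with a union bound over indices and levels:

$$2^{-T}\le d^{nT}(2/\varepsilon)^T e^{-\tau(d-nT)}.$$

Thus $d=O\big(\gamma^{-5}(n+\log(2/\gamma))\log^2d\big)$, which proves the proposition. ∎

## D Proofs for VC Families

### D.1 Upper Bound

By Lemma C.5, it suffices to show that $\mathcal H$ is $(1,\gamma,CV)$-codable for every $\gamma\in(0,1]$, with an absolute constant $C$. We use the Sauer–Shelah lemma: on $d$ points, the family has at most $\sum_{j\le V}\binom dj\le(d+1)^V$ traces.

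**Condition (a).** Let $F$ be a $\lceil16K\rceil$-cube of realizable label-only words of length $d$. Draw $f$ uniformly from $F$ and $S$ uniformly among subsets of the coordinates. Using only $S$ and $f_S$, choose a word of $F$ that matches $f$ on $S$, and a comparator $h$ realizing it.

The trace $\{i:f_i\in h(x_i)\}$ contains $S$. It contains each $i\notin S$ with probability at most $1/16$, because $|h(x_i)|\le K$ and $f_i$ is conditionally uniform on its line. The expected number of extra indices is thus at most $d/32$.

By Markov's inequality, for some $f$, at least half of all sets $S$ lie within Hamming distance $d/16$ of a trace on the points $(x_i,f_i)$. A ball of that radius contains at most $2^{0.34d}$ sets. Hence

$$2^{d-1}\le2^{0.34d}\sum_{j\le V}\binom dj,$$

which gives $d=O(V)$.

**Condition (b).** Enlarge each $A_i$ to size $M$. Draw $G_{i,1},\dots,G_{i,N}$ independently and uniformly from $A_i$, and put $a=M/(NK)$. An index word $\sigma\in(\{1,\dots,N\}\cup\{\bot\})^m$ selects a partial word $G(\sigma)$, and

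$$Z=\mathbb E\sum_\sigma a^{|\sigma|}w(G(\sigma)).$$

When $f=G(\sigma)$ has $w(f)>0$, call $\sigma$ *good* if, for every $i$,

$$\frac MN\,\#\{k:G_{i,k}\in h_f(x_i)\}\le|h_f(x_i)|+\gamma K.$$

Conditioning on $G(\sigma)$ fixes at most one draw in each row. By Hoeffding's inequality, some $N=O((M/(\gamma K))^2\log(2m))$ makes the conditional probability of goodness at least $1/2$. Restricting the sum to good index words therefore loses at most a factor of two in expectation.

Now fix $G$. For each $h$, let $T_i(h)=\{k:G_{i,k}\in h(x_i)\}$, but replace this set by $\emptyset$ if $a|T_i(h)|>1+\gamma$. There are at most $(mN+1)^V$ resulting tuples $T$.

For a good $\sigma$, the tuple $T(h_f)$ contains every selected index, since $|h_f(x_i)|\le K$ at labeled coordinates. It also satisfies $a|T_i|\le s_{h_f}(x_i)/K+\gamma$ at every coordinate. The good index words assigned to one tuple therefore contribute at most

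$$e^{m\gamma}\prod_i(1+a|T_i|)e^{-a|T_i|}\le e^{m\gamma}.$$

Thus $Z\le2(mN+1)^Ve^{m\gamma}$, which gives (b) with $D=O(V)$. ∎

### D.2 Lower Bound

Take one input, a label $0$, and $V$ disjoint pairs of further labels. Let $\mathcal H$ consist of the sets containing $0$ and one label from each pair. Its VC dimension is $V$. We use $\alpha=1/2$.

**The term $V/(\eta\varepsilon)$.** Put $\mu=\varepsilon/(2\eta V)$ and $\Delta=8\eta\le1/2$. Independently in each pair, choose a uniformly random label $y_i^+$ to have mass $(1+\Delta)\mu$, and give the other label $y_i^-$ mass $(1-\Delta)\mu$. Give label $0$ mass

$$p_0=\tfrac12+\varepsilon-(1+\Delta)\mu V\ge\mu.$$

Spread the remaining mass over other labels, at most $\mu$ on each.

The best member of $\mathcal H$ has coverage $1/2+\varepsilon$. A successful output therefore has coverage at least $1/2$ and size at most $V+1+2\eta V$. Since $\varepsilon=2\eta\mu V$,

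$$p_0-\mu+\mu V(\Delta-4\eta)\le\sum_y c(y)(P(y)-\mu)\le p_0-\mu+\mu\Delta\sum_i\big(c(y_i^+)-c(y_i^-)\big).$$

The last sum is thus at least $V/2$ on success, and it is always at least $-V$. With success probability $0.9$, its expectation is at least $0.35V$.

Swapping the masses in one pair changes the distribution by KL divergence

$$2\mu\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{192\eta\varepsilon}V.$$

By Pinsker's inequality, each summand has expectation at most $\sqrt{96n\eta\varepsilon/V}$. Hence $n\ge V/(800\eta\varepsilon)$.

**The term $1/\varepsilon^2$.** Give label $0$ mass $1/2+\varepsilon$ or $1/2-\varepsilon$. Spread the rest uniformly over a fixed set so large that any $2(V+1)$ of its labels have total mass below $\varepsilon$.

In the first case, a successful output has size at most $2(V+1)$. In the second, no predictor of that size has coverage $1/2$. The learner therefore distinguishes two distributions at KL divergence $O(\varepsilon^2)$ with probability $0.9$, which requires $n=\Omega(1/\varepsilon^2)$. This completes the proof of Theorem 4.1. ∎
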